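# WHY IS A MOMENT MEMORY ASYMPTOTICALLY GAUSSIAN? AN ELEMENTARY PROOF OF THE INFORMATION LAW FOR IN-CONTEXT REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much machinery is needed to bound every decoder of a moment memory? Anonymous (2026) showed that the degree-$P$ moments of a regression prompt behave locally like one Gaussian observation, whose precision is the squared norm of a projected noise score. Their proof imports its hardest step, the central limit theorem in total variation. We prove the full theorem, including its minimax and integrated risk formulas, from the ordinary central limit theorem. The upgrade to total variation comes from one application of Bessel's inequality. A two-line polynomial identity then computes the information, and a single expansion gives the limit experiment and both efficient decoders. The argument needs no coupling, smooth-component decomposition, Fourier estimate, or tiling of the parameter space.

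## 1 INTRODUCTION

A learner that stores only the empirical moments of its prompt may still decode them in any way it likes. This raises a question: *why can the fine digits of those moments not reveal more than their Gaussian approximation suggests?* Weak convergence gives no answer. With $\pm1$ noise, a sample mean is asymptotically normal, yet it determines a location parameter exactly modulo $2/N$.

The main theorem of Anonymous (2026, Theorem 3.1) excludes this behavior when the covariates and noise have densities. The complete degree-$P$ moment experiment converges in Le Cam distance to a Gaussian shift with information $J_P$. The optimal risk over all measurable decoders is then asymptotic to $d/(J_PN)$. The original proof cites Prokhorov's total-variation limit theorem, decomposes the limit into blocks of orthogonal design polynomials, and treats the risk bounds by several separate arguments.

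We give a proof that contains the imported step and shortens the later ones. It rests on two observations. First, a single summand has little influence on any event determined by an i.i.d. sum. If the summand's law overlaps its translate, the sum must therefore be close to its own translate. Second, the projected score obeys an integration-by-parts identity on the whole space of retained polynomials. In a basis that starts with this score, the limit experiment is already in its final form.

The resulting proof uses only textbook probability and calculus. It also shortens the converse direction in the classification of lossless moment budgets.

## 2 RELATED WORK

**Moment memories and projected scores.** Theorem 3.1 and Corollary 3.2 below are due to Anonymous (2026, Theorems 3.1, 3.2 and J.1, Proposition L.1), whose proof is the only earlier one we know. We keep their plan of passing a total-variation limit through a polynomial shear. Their decoder, and their use of a full-rank sum map to obtain a density, are also retained. Score projection goes back to estimating-function theory and moment bounds on Fisher information (Godambe, 1960; Jarrett, 1984). Clarke & Ghosh (1995) prove a related normal limit for the posterior given a sample mean. Our lower bounds use the van Trees argument (Gill & Levit, 1995).

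**Central limit theorems in total variation.** The strong limit that we need is a case of the multivariate form of Prokhorov's (1952) theorem. Bally & Caramellino (2016) prove it by splitting off a smooth component and applying an abstract Malliavin calculus. In one dimension, Nourdin & Poly (2015) combine splitting with integration by parts, while Xia (2016) combines splitting, a Fourier bound on shifts, and Stein's method. Our Gaussian smoothing step is standard and appears in the first two of these proofs; see also Parthasarathy & Steerneman (1985).

**Shifts of random walks.** The $O(n^{-1/2})$ shift bound under an overlap condition is known. Schilling & Wang (2011, Theorem 3.1) prove it with the coupling of Mineka (1973) and the reflection principle. We derive it from the projection inequality of Hoeffding (1948), in the form familiar from maximal correlations of partial sums (Dembo et al., 2001). Deducing shift invariance from near independence of one step and the endpoint is also the idea behind the entropy method for random walks (Kaimanovich & Vershik, 1983). Our contribution is the short route through these ideas to the moment theorem.

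## 3 THE INFORMATION IN COMPLETE MOMENTS

### 3.1 Model, Decoders, and Risk

Fix integers $d\ge1$ and $P\ge2$. The prompt consists of $N$ records $(X_i,Y_i)$ with
$$Y_i=X_i^\top w+\varepsilon_i,$$
where $(X_i,\varepsilon_i)$ are i.i.d. copies of $(X,\varepsilon)$. Throughout, we assume:

- $X$ has a Lebesgue density on $\mathbb R^d$, with $\mathbb EX=0$ and $\mathbb EXX^\top=I_d$;
- $\varepsilon$ is independent of $X$ and has density $f$, mean zero, and variance $\sigma^2$;
- $\mathbb E\|X\|^{2P}+\mathbb E\varepsilon^{2P}<\infty$.

The memory $\mathcal M_{P,N}$ lists the averages $N^{-1}\sum_iX_i^\alpha Y_i^\ell$ for $1\le|\alpha|+\ell\le P$. A *decoder* $\widehat w$ is any measurable function of this list. Its scaled risk is
$$\rho_{\widehat w}(w)=N\,\mathbb E_w\|\widehat w-w\|^2 .$$

We write $\mathrm{TV}(U,V)=\sup_\Lambda|\Pr(U\in\Lambda)-\Pr(V\in\Lambda)|$. The Le Cam distance between two experiments is the infimum of those $\eta$ for which each can be simulated from the other by a Markov kernel, with TV error at most $\eta$ at every parameter value.

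Let $v_P(e)=(1,e,\dots,e^{P-1})^\top$ and define
$$B_P=\mathbb E[v_P(\varepsilon)v_P(\varepsilon)^\top],\quad a_P=\mathbb Ev_P'(\varepsilon),\quad J_P=a_P^\top B_P^{-1}a_P,\quad g_P=a_P^\top B_P^{-1}v_P .$$
The matrix $B_P$ is positive definite because $\varepsilon$ has a density, and $J_P>0$ because $a_P\ne0$. Let $\mathcal P_{P-1}$ denote the univariate polynomials of degree at most $P-1$. The definitions give
$$\mathbb E[g_P(\varepsilon)r(\varepsilon)]=\mathbb Er'(\varepsilon)\quad(r\in\mathcal P_{P-1}),\qquad \mathbb Eg_P(\varepsilon)^2=J_P. \tag{1}$$

### 3.2 The Gaussian Limit and Its Risks

**Theorem 3.1** (Information law for complete moments)**.**

*(a) For every $w_0$ and compact $H\subset\mathbb R^d$, the experiment that observes $\mathcal M_{P,N}$ under $w=w_0+h/\sqrt N$, $h\in H$, converges in Le Cam distance to $\{\mathcal N(h,J_P^{-1}I_d):h\in H\}$.*

*(b) Let $H_C=[-C/2,C/2]^d$ and $\mathcal R_N(C)=\inf_{\widehat w}\sup_{h\in H_C}\rho_{\widehat w}(w_0+h/\sqrt N)$. For all $w_0$ and $C>0$,*
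$$\frac d{J_P+40/C^2}\le\liminf_{N}\mathcal R_N(C)\le\limsup_N\mathcal R_N(C)\le\frac d{J_P}.$$
*In particular, the local asymptotic minimax coefficient is $d/J_P$.*

*(c) Let the task $W$ be independent of the covariates and noise, with a continuous density $\pi$. Put $R_N^*=\inf_{\widehat w}\mathbb E\|\widehat w-W\|^2$. Then $\liminf_NNR_N^*\ge d/J_P$. If $X$, $\varepsilon$ and $W$ have all moments, then $R_N^*=d/(J_PN)+o(N^{-1})$, and this coefficient is attained by*
$$\widehat W_P=u+\frac1{J_PN}\sum_iX_i\,g_P(Y_i-X_i^\top u),\qquad u=\frac1N\sum_iX_iY_i .$$

*(d) Suppose that $f$ is positive and locally absolutely continuous, that $\psi=-f'/f\in L^2(f)$, and that $x^jf(x)\to0$ at both tails for $0\le j\le P-1$. With $I_f=\mathbb E\psi(\varepsilon)^2$,*
$$J_P=\|\Pi_{\mathcal P_{P-1}}\psi\|_{L^2(f)}^2,\qquad \sigma^{-2}=J_2\le\dots\le J_P\le I_f,$$
*and $J_P=I_f$ exactly when $\psi\in\mathcal P_{P-1}$.*

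The original statement also assumes that $f$ and $\pi$ are positive everywhere. Parts (a)–(c) do not need this. Appendix A gives the complete proof.

### 3.3 When Nothing Is Lost

**Corollary 3.2** (Lossless moment budgets)**.** *Under the conditions of part (d), the following are equivalent:*

1. $J_P=I_f$;
2. *$\psi$ agrees almost everywhere with a member of $\mathcal P_{P-1}$;*
3. *$\log f$ is a polynomial of degree at most $P$;*
4. *$\mathcal M_{P,N}$ is sufficient for $w$ at every $N$.*

**Why sufficiency forces efficiency.** A sufficient memory can match the risk of any full-data estimator. Part (b) then bounds the correlation of $\psi$ with every smooth test function, which gives $I_f\le J_P$. Appendix B contains the details.

## 4 TWO LEMMAS AND WHAT THEY REPLACE

### 4.1 A Sum Is Close to Its Translate

**Lemma 4.1** (Shift inequality)**.** *Let $S=U_1+\dots+U_n$, where the $U_i$ are i.i.d. with density $p$ on $\mathbb R^k$. For every $s\in\mathbb R^k$,*
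$$\mathrm{TV}(S,S+s)\int\min\{p(x),p(x-s)\}\,dx\le\frac1{\sqrt n}.$$

**Why fine digits do not matter.** The lemma shows that adding a little Gaussian noise to a normalized sum barely changes its law. After that noise is added, weak convergence implies convergence of densities. No regularity of $p$ is involved.

### 4.2 The Projected Score Acts as the Score

**Lemma 4.2** (Polynomial score identity)**.** *For every polynomial $q(x,e)$ of total degree at most $P$ and every $j\le d$,*
$$\mathbb E[X_j\,\partial_eq(X,\varepsilon)]=\mathbb E[X_j\,g_P(\varepsilon)\,q(X,\varepsilon)].$$

**Why only $d$ coordinates move.** The left side is the derivative of the mean of $q$ when $w_j$ changes. Every retained polynomial orthogonal to the $d$ functions $x_jg_P(e)$ therefore has zero first-order response.

Table 1: **The two proofs compared.**

| Step | Anonymous (2026) | This paper |
|---|---|---|
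| Total-variation limit | Prokhorov's theorem, cited | Proved from Lemma 4.1 |
| Value of the information | Graded orthogonal polynomials, then reduction of each block | Lemma 4.2 |
| Gaussian lower bound | Truncated-normal estimates on a cube | One integration by parts |
| Integrated lower bound | Tiling and compact exhaustion | Fubini and Fatou |
| Two upper bounds | Reverse Le Cam kernel; separate Taylor expansion | The expansion already used for (a) |
| Sufficiency implies efficiency | Quadratic-mean differentiability and local asymptotic normality | Rao–Blackwell |

## 5 DISCUSSION

The proof separates the roles of the assumptions. Densities make a block of moments overlap its small translates, which controls discontinuous decoders. Centering the design removes the top power of the noise in Lemma 4.2, which is why degree $P$ retains a score of degree $P-1$.

**Scope and next questions.** As in the original theorem, $d$, $P$ and the laws are fixed before $N\to\infty$, and no rate in Le Cam distance is claimed. We do not revisit the architectural or experimental results of Anonymous (2026). It would be interesting to extend the argument to discrete designs and to features that depend on a pilot estimate.

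## AI USE STATEMENT

An AI model developed and wrote this paper. The proofs have not been formally verified.

## A PROOF OF THE INFORMATION LAW

Write $J=J_P$ and $g=g_P$. Constants $K$ depend only on $d$, $P$ and the law of $(X,\varepsilon)$. We use the ordinary multivariate central limit theorem, the inverse function theorem, and three textbook facts:

- A nonzero polynomial vanishes only on a Lebesgue-null set.
- Translation is continuous in $L^1(\mathbb R^k)$.
- Pointwise convergence of densities to a density implies TV convergence (Scheffé's lemma).

The last fact gives, for $\Gamma\sim\mathcal N(0,I_k)$,
$$\mathrm{TV}(A\Gamma+\beta,\Gamma)\to0\qquad\text{as }(A,\beta)\to(I_k,0). \tag{2}$$

### A.1 The Two Lemmas

*Proof of Lemma 4.1.* Fix a Borel set $\Lambda$ and put
$$\alpha(s)=\Pr(S+s\in\Lambda),\qquad \phi(x)=\Pr(x+U_2+\dots+U_n\in\Lambda).$$
The variable $\mathbf 1_\Lambda(S+s)-\alpha(s)$ has squared $L^2$ norm at most $1/4$. Its projection onto the centered functions of $U_i$ is $\phi(U_i+s)-\alpha(s)$. These $n$ subspaces are orthogonal, so Bessel's inequality gives $n\,\mathbb E\{\phi(U_1+s)-\alpha(s)\}^2\le1/4$. Hence, for every $s$,
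$$\int|\phi(x)-\alpha(s)|\,p(x-s)\,dx\le\frac1{2\sqrt n}.$$
Integrate $|\alpha(s)-\alpha(0)|\le|\phi(x)-\alpha(s)|+|\phi(x)-\alpha(0)|$ against $\min\{p(x),p(x-s)\}$, and take the supremum over $\Lambda$. □

*Proof of Lemma 4.2.* The coefficient of $e^P$ in $q$ is constant and $\mathbb EX_j=0$, so $r(e)=\mathbb E[X_jq(X,e)]$ belongs to $\mathcal P_{P-1}$. By independence, the claim is (1) for this $r$. □

### A.2 Proof of Theorem 3.1

**One expansion.** Let $\mathcal V$ be the space of polynomials in $(x,e)$ of total degree at most $P$. Since $(X,\varepsilon)$ has a density and $2P$ moments, $\mathbb E[q_1q_2]$ is an inner product on $\mathcal V$. By (1), the polynomials $1$ and
$$m_j(x,e)=x_jg(e)/\sqrt J,\qquad 1\le j\le d,$$
are orthonormal. Extend them in any way to an orthonormal basis $1,m_1,\dots,m_k$. Then $m=(m_1,\dots,m_k)^\top$ has mean zero and covariance $I_k$ at $(X,\varepsilon)$. Put
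$$Z_N=\frac1{\sqrt N}\sum_im(X_i,\varepsilon_i),\qquad T_N(w_0)=\frac1{\sqrt N}\sum_im(X_i,Y_i-X_i^\top w_0).$$

The substitution $e\mapsto e+x^\top t$ is a linear bijection of $\mathcal V$ that fixes $1$. Consequently $T_N(w_0)$ is an invertible affine function of $\mathcal M_{P,N}$, and
$$m(x,e+x^\top t)=A(t)\,m(x,e)+b(t).$$
Here $A$ and $b$ are polynomials in $t$ of degree at most $P$, with $A(0)=I_k$ and $b(0)=0$. Taking expectations gives $b(t)=\mathbb Em(X,\varepsilon+X^\top t)$, so Lemma 4.2 yields
$$\partial_{t_j}b_l(0)=\mathbb E[X_j\partial_em_l]=\sqrt J\,\mathbb E[m_jm_l]=\sqrt J\,\mathbf 1\{j=l\}.$$

Set $\mu_h=(\sqrt Jh,0)\in\mathbb R^k$, $A_{N,h}=A(h/\sqrt N)$ and $\beta_{N,h}=\sqrt N\,b(h/\sqrt N)-\mu_h$. The linear term of $b$ cancels in $\beta_{N,h}$. Whenever $w=w_0+h/\sqrt N$, we therefore have
$$T_N(w_0)=\mu_h+A_{N,h}Z_N+\beta_{N,h},\qquad \|A_{N,h}-I_k\|+\|\beta_{N,h}\|\le\frac{K(1+\|h\|)^P}{\sqrt N}. \tag{3}$$
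This holds for every sample and all $w_0,h$.

**A block of $k$ records has a density.** For $z_i\in\mathbb R^{d+1}$, let $F(z_1,\dots,z_k)=\sum_im(z_i)$. Let $L_i$ be the span of the ranges of $Dm(z_1),\dots,Dm(z_i)$, with $L_0=\{0\}$. If $L_i\ne\mathbb R^k$, choose $c\ne0$ orthogonal to it. The polynomial $c^\top m$ is nonconstant, so its gradient is nonzero at almost every $z_{i+1}$. At those points $\dim L_{i+1}>\dim L_i$. By Fubini, the range $L_k$ of $DF$ is $\mathbb R^k$ almost everywhere.

Near each full-rank point, the inverse function theorem supplies smooth coordinates in which $F$ is a coordinate projection. Countably many such neighborhoods cover these points, so preimages of null sets under $F$ are null. Thus $\sum_{i\le k}m(X_i,\varepsilon_i)$ has a density $p$.

**From weak convergence to total variation.** By continuity of translation, there is $\tau>0$ such that $\int\min\{p(x),p(x-s)\}\,dx\ge1/2$ for $\|s\|\le\tau$. For $N\ge k$, the vector $\sqrt NZ_N$ is a sum of $n=\lfloor N/k\rfloor$ blocks and an independent remainder. Adding the remainder cannot increase TV distance. By Lemma 4.1, a shift of length at most $\tau$ therefore changes the law of $\sqrt NZ_N$ by at most $2/\sqrt n$. Cutting an arbitrary shift $\sqrt Ns$ into such steps gives
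$$\mathrm{TV}(Z_N,Z_N+s)\le\frac2{\sqrt n}\Big(1+\frac{\sqrt N\|s\|}\tau\Big)\le K(N^{-1/2}+\|s\|).$$
Let $\Gamma\sim\mathcal N(0,I_k)$ be independent of the data, and let $\delta>0$. Averaging over $s=\delta\Gamma$ gives
$$\mathrm{TV}(Z_N,Z_N+\delta\Gamma)\le K(N^{-1/2}+\delta).$$

The density of $Z_N+\delta\Gamma$ is $x\mapsto\mathbb E\varphi_\delta(x-Z_N)$, where $\varphi_\delta$ is the bounded continuous density of $\delta\Gamma$. By the ordinary central limit theorem, it converges pointwise to the density of $\sqrt{1+\delta^2}\,\Gamma$. Scheffé's lemma now gives
$$\limsup_N\mathrm{TV}(Z_N,\Gamma)\le K\delta+\mathrm{TV}(\sqrt{1+\delta^2}\,\Gamma,\Gamma).$$
Letting $\delta\to0$ and using (2) proves $\mathrm{TV}(Z_N,\Gamma)\to0$.

**The limit experiment.** By (3), under $w=w_0+h/\sqrt N$ with $h\in H$,
$$\mathrm{TV}(T_N(w_0),\mu_h+\Gamma)\le\eta_N:=\mathrm{TV}(Z_N,\Gamma)+\sup_{h'\in H}\mathrm{TV}(A_{N,h'}\Gamma+\beta_{N,h'},\Gamma). \tag{4}$$
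The bound $\eta_N$ does not depend on $w_0$, and it tends to zero by (2) and (3). The first $d$ coordinates of $\mu_h+\Gamma$, divided by $\sqrt J$, have law $\mathcal N(h,J^{-1}I_d)$. The others are independent standard normals, which a kernel can delete or regenerate. This proves (a).

**Both lower bounds.** Take $H=H_C$ and draw $h$, independently of $\Gamma$, from the density
$$\nu(h)=\prod_{j=1}^d\frac{15}{8C}\Big(1-\frac{4h_j^2}{C^2}\Big)^2,\qquad h\in H_C .$$
It vanishes on the boundary, and $\int(\partial_j\nu)^2/\nu=40/C^2$. The logarithmic derivative in $h_j$ of the joint density of $(h,\mu_h+\Gamma)$ is $\xi_j=\partial_j\log\nu(h)+\sqrt J\,\Gamma_j$. For any bounded estimator $\widehat h$ based on $\mu_h+\Gamma$, integration by parts in $h_j$ gives $\mathbb E[(\widehat h_j-h_j)\xi_j]=1$. Since $\mathbb E\xi_j^2=J+40/C^2$, Cauchy–Schwarz yields
$$\mathbb E\|\widehat h-h\|^2\ge\frac d{J+40/C^2}.$$

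Given a decoder $\widehat w$ and a center $w_0$, let $\widehat h$ be the projection of $\sqrt N(\widehat w-w_0)$ onto $H_C$. This is a function of $T_N(w_0)$. Projection does not increase the loss, and it bounds the loss by $dC^2$. Hence (4) gives, for every decoder and every center,
$$\int\rho_{\widehat w}(w_0+h/\sqrt N)\,\nu(h)\,dh\ge\lambda_N:=\frac d{J+40/C^2}-dC^2\eta_N. \tag{5}$$
A supremum is at least an average, so the lower bound in (b) follows.

For (c), translation invariance of Lebesgue measure, Fubini and (5) give
$$\int\pi\rho_{\widehat w}=\iint(\pi\rho_{\widehat w})(w_0+h/\sqrt N)\,\nu(h)\,dh\,dw_0\ \ge\ \lambda_N\int\min_{h\in H_C}\pi(w_0+h/\sqrt N)\,dw_0 .$$
The right side does not involve the decoder. By continuity of $\pi$ and Fatou's lemma, its integral has limit inferior at least $1$. Letting $N\to\infty$ and then $C\to\infty$ proves $\liminf_NNR_N^*\ge d/J$.

**Both upper bounds.** Define
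$$\widehat w(w_0)=w_0+\frac1{JN}\sum_iX_i\,g(Y_i-X_i^\top w_0)=w_0+\frac{T_N(w_0)_{1:d}}{\sqrt{JN}} .$$
With $h=\sqrt N(w-w_0)$, the first $d$ coordinates of (3) give
$$\Big\|\sqrt N\{\widehat w(w_0)-w\}-\frac{(Z_N)_{1:d}}{\sqrt J}\Big\|\le\frac{K(1+\|h\|)^P(1+\|Z_N\|)}{\sqrt N}. \tag{6}$$
The term $(Z_N)_{1:d}/\sqrt J$ has expected squared norm exactly $d/J$. Since $\mathbb E\|Z_N\|^2=k$, the right side tends to zero in $L^2$, uniformly over $h\in H_C$. This completes (b).

Because (6) holds sample by sample, we may also take $w=W$ and $w_0=u$. The result is $\widehat W_P$. It is a decoder, because $u$ is part of the memory and $\widehat w(w_0)$ is a polynomial in $w_0$ and the memory. In this case
$$h=-\frac1{\sqrt N}\sum_i\{(X_iX_i^\top-I_d)W+X_i\varepsilon_i\}.$$
The entries of $xx^\top-I_d$ and $xe$ are centered members of $\mathcal V$, hence linear combinations of $m_1,\dots,m_k$. Thus $\|h\|\le K(1+\|W\|)\|Z_N\|$, and the right side of (6) is at most
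$$KN^{-1/2}(1+\|W\|)^P(1+\|Z_N\|)^{P+1}.$$
When all moments exist, $\sup_N\mathbb E\|Z_N\|^{2P+2}<\infty$. Indeed, in the expansion of $\mathbb E\{\sum_im_l(X_i,\varepsilon_i)\}^{2P+2}$, only the $O(N^{P+1})$ terms with every index repeated can be nonzero. Since $W$ is independent of $Z_N$, the last display is $O(N^{-1/2})$ in $L^2$. Therefore
$$\mathbb E\|\widehat W_P-W\|^2=\frac d{JN}+O(N^{-3/2}),$$
which completes (c).

**The score projection.** Under the conditions of (d), integration by parts and (1) give $\mathbb E[\psi r]=\mathbb Er'=\mathbb E[gr]$ for every $r\in\mathcal P_{P-1}$. Hence $g=\Pi_{\mathcal P_{P-1}}\psi$, and $J=\mathbb Eg^2$ is its squared norm. Monotonicity and the equality case are properties of orthogonal projections onto nested spaces. Finally, $g_2(e)=e/\sigma^2$ gives $J_2=\sigma^{-2}$. □

## B PROOF OF THE LOSSLESSNESS CLASSIFICATION

*Proof of Corollary 3.2.* The direct implications are as in Anonymous (2026). Conditions 1 and 2 are equivalent by Theorem 3.1(d). Conditions 2 and 3 are equivalent because $\log f$ is locally absolutely continuous with derivative $-\psi$. Under condition 3, $\sum_i\log f(Y_i-X_i^\top w)$ is a function of $w$ and $\mathcal M_{P,N}$, so the factorization criterion gives condition 4.

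Now assume condition 4. Take $\chi\in C_c^\infty(\mathbb R)$ with $\gamma:=\mathbb E\chi'(\varepsilon)=\mathbb E[\chi\psi]\ne0$, and consider the full-data estimator
$$\widetilde w=\frac1{\gamma N}\sum_iX_i\,\chi(Y_i)$$
under $w=h/\sqrt N$, $h\in H_C$. By Taylor's theorem and $\mathbb E\|X\|^3<\infty$, each vector $X_i\chi(Y_i)$ has mean $\gamma h/\sqrt N+O(N^{-1})$ and expected squared norm $d\,\mathbb E\chi(\varepsilon)^2+O(N^{-1/2})$, uniformly in $h$. The scaled risk of $\widetilde w$ thus tends uniformly to $d\,\mathbb E\chi(\varepsilon)^2/\gamma^2$.

By sufficiency and the Rao–Blackwell theorem, $\mathbb E[\widetilde w\mid\mathcal M_{P,N}]$ is a decoder with no larger risk. Theorem 3.1(b), with $C\to\infty$, then gives
$$(\mathbb E[\chi\psi])^2\le J_P\,\mathbb E\chi^2 .$$
This also holds when $\gamma=0$. Since $C_c^\infty(\mathbb R)$ is dense in $L^2(f)$, letting $\chi\to\psi$ yields $I_f\le J_P$. Part (d) supplies the reverse inequality, so condition 1 holds. □
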